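# Subspace smoothing for sampling below the black-box barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many matrix–vector products are needed to sample from a Gaussian tilted by a potential with max-structure. The basic case is a standard Gaussian tilted by the maximum of $n$ affine functions with slopes of norm at most $G$. We show that $\widetilde O(G^{2/3})$ products suffice, with no warm start, no dependence on the dimension, and polylogarithmic dependence on $n$ and the accuracy. Every black-box first-order sampler needs $\Omega(G/\log G)$ queries on this class, so max-structure gives a polynomial speedup in sampling. The main tool is a smoothing technique that hides the current sample in a random subspace and integrates that subspace out. It lowers the Lipschitz constant without changing the stationary distribution. We also prove that $\Omega(G^{1/2})$ products are necessary.

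## I. Introduction

In convex optimization, the structure of a non-smooth objective can be used to beat black-box lower bounds. Nesterov smoothing [2] is the standard example. Fan, Yuan, Liang and Chen [1] brought it to sampling, with the aim of obtaining a similar advantage. Their bounds, however, are larger than those of black-box samplers. To our knowledge, it has remained open whether max-structure lowers the worst-case cost of sampling.

We answer this question for targets $\pi\propto e^{-s}$ on $\mathbb R^d$ with

$$
s(x)=\frac\alpha2|x|^2+\max_{y\in\mathcal Y}\{\langle Ax,y\rangle-g(y)\}. \tag{1}
$$

Cost is measured by the number of products with $A$ and $A^\top$. The main special case is

$$
s(x)=\frac\alpha2|x|^2+\max_{1\le j\le n}\{\langle a_j,x\rangle-b_j\},\qquad |a_j|\le G\sqrt\alpha, \tag{2}
$$

which contains the synthetic example of [1]. The table compares bounds for (2) at total variation error $\varepsilon$, omitting logarithms.

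| Method | Queries | Start |
|---|---|---|
| Nesterov smoothing [1] | $G^2\sqrt d/\varepsilon$ | cold |
| Black-box proximal samplers [3, 4, 5] | $G^2$ | cold |
| Smoothing combined with accelerated samplers [6, 7] | $G\,d^{1/4}$ | warm |
| **Subspace smoothing (Proposition 3)** | $G^{2/3}$ | cold |
| Black-box lower bound (Proposition 4) | $G$ | cold |
| Matrix–vector lower bound (Proposition 4) | $G^{1/2}$ | cold |

*Related Works.* Sun [8] removes smoothing bias by a final rejection test and obtains, from a warm start, a bound linear in both the dimension and the Lipschitz scale. For the corresponding optimization problem, Karmarkar, O'Carroll and Sidford [9] improved Nesterov's $1/\epsilon$ matrix–vector rate to $\epsilon^{-2/3}$. Our exponent is the same, but we do not use their method.

Our inner sampler draws on several known ideas: the epigraph lift [10], reflected kinetic dynamics [11], resampling of the normal velocity at a collision [12], and the proximal sampler [13]. Its analysis adapts Lu's argument [14], which differentiates the squared Wasserstein distance twice; see [15, 16] for randomized Hamiltonian dynamics. The matrix–vector lower bound follows the Wishart method of [17, 18].

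Our contributions are the following.

i) We introduce subspace smoothing, which reduces sampling from (1) to a few sampling problems with a polynomially smaller Lipschitz bound.

ii) We obtain a high-accuracy sampler for (1) whose cost is the $2/3$ power of a Gaussian width.

iii) We prove lower bounds in both oracle models. They show that no black-box method matches our rate on (2), and that the optimal matrix–vector exponent lies in $[1/2,2/3]$. We do not close this gap.

## II. Background

We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure, and $\gamma_\eta=\mathcal N(0,\eta I)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

### A. Max-structure and oracles

In (1), $\mathcal Y\subset\mathbb R^n$ is compact and convex, and $g$ is finite, convex and lower semicontinuous on $\mathcal Y$. The algorithm knows $\alpha$, $\mathcal Y$ and $g$. A *query* returns $Ax$ or $A^\top y$ for a vector of its choice. Computation between queries is exact and unrestricted, so our results concern query complexity and not running time. A *black-box query* returns the value of $s$ and one subgradient at a point.

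We call $R:\mathbb R^d\to\mathbb R$ *explicit* if $R(z)=F(Az)$ for a finite convex function $F$ known to the algorithm.

### B. Log-concave measures and Gaussian sketches

Let $\nu\propto e^{-R}\gamma$ with $R$ convex, and let $m$ be its mean. Besides Prékopa's theorem that marginals of log-concave functions are log-concave, we use four facts.

**(F1)** For every $\mu$, $W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu\|\nu)$. A $K$-Lipschitz function exceeds its $\nu$-mean by $K\sqrt{2u}$ with probability at most $e^{-u}$ [19].

**(F2)** For convex $f$, $\mathbb E_\nu f(z-m)\le\mathbb E_\gamma f$ [20].

**(F3)** For all $\mu,\mu'$, $\mathrm{KL}(\mu*\gamma_\eta\|\mu'*\gamma_\eta)\le W_2^2(\mu,\mu')/(2\eta)$. This follows from joint convexity of KL.

**(F4)** A *Gaussian sketch* is a $d\times q$ matrix $S$ with independent $\mathcal N(0,1/q)$ entries. For bounded symmetric $\mathcal D\subset\mathbb R^d$, with probability at least $1-2e^{-u}$ [21],

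$$
\sup_{p\in\mathcal D}\big||S^\top p|-|p|\big|\le\frac C{\sqrt q}\Big(\mathbb E_{\xi\sim\gamma}\sup_{p\in\mathcal D}\langle p,\xi\rangle+\sqrt u\,\sup_{p\in\mathcal D}|p|\Big).
$$

## III. Subspace smoothing for sampling

Section III-A defines the smoothing and the algorithm. Section III-B shows that the algorithm has no bias. Proofs are deferred to the Appendix.

### A. Problem setup and algorithm

The algorithm is given a number $\Lambda\ge1$ such that

$$
\frac1{\sqrt\alpha}\,\mathbb E_{\xi\sim\gamma}\max_{y,y'\in\mathcal Y}\langle A\xi,y-y'\rangle\le\Lambda. \tag{3}
$$

For (2), one may take $\Lambda=1+2G\sqrt{2\log n}$. By rescaling, assume $\alpha=1$. Put

$$
\mathcal D=A^\top(\mathcal Y-\mathcal Y),\qquad \|x\|=\max_{p\in\mathcal D}\langle p,x\rangle .
$$

The set $\mathcal D$ is symmetric and convex, and the seminorm $\|\cdot\|$ satisfies $\mathbb E\|\xi\|\le\Lambda$. Since $\mathbb E|\langle p,\xi\rangle|=\sqrt{2/\pi}\,|p|$, every $p\in\mathcal D$ has $|p|\le2\Lambda$.

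For $\varepsilon\in(0,1/2)$, set

$$
b=\lceil\Lambda^{2/3}\rceil,\qquad L=\lceil C_0\log(\Lambda/\varepsilon)\rceil,\qquad q=Lb .
$$

The constant $C_0$ is large and is chosen after all other constants. Note that $\Lambda\le b^{3/2}$ and $\Lambda\sqrt L\le b\sqrt q$. By (F4), there is a constant $C_1$ such that a Gaussian sketch satisfies

$$
\big||S^\top p|-|p|\big|\le C_1b\qquad\text{for all }p\in\mathcal D \tag{4}
$$

with probability at least $1-2e^{-L}$. We call a $d\times q$ matrix *admissible* if it satisfies the weaker condition

$$
\big||S^\top p|-|p|\big|\le\tfrac12|p|+2C_1b\qquad\text{for all }p\in\mathcal D. \tag{5}
$$

We first move the origin. For $y_\circ\in\mathcal Y$, let $c=-A^\top y_\circ$ and

$$
\rho(x)=\max_{y\in\mathcal Y}\{\langle A(c+x),y-y_\circ\rangle-g(y)+g(y_\circ)\}.
$$

Then $s(c+x)=|x|^2/2+\rho(x)+\text{const}$. The function $\rho$ is explicit after two queries, and

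$$
\rho\ge0,\qquad \rho(x+x')\le\rho(x)+\|x'\|. \tag{6}
$$

**Lemma 1.** *With $O(q)$ queries and probability at least $1-2e^{-L}$, one can find $y_\circ$ for which $\rho(0)=O(b^2)$.*

Fix such a $y_\circ$, and let $\pi\propto e^{-\rho}\gamma$ now denote the translated target. For $w\in\mathbb R^q$, put

$$
\theta(w)=\sqrt{1+|w|^2/q},\qquad\theta_1=\sqrt{1+1/q},\qquad\varphi(w)=3q\,(|w|-1)_+ .
$$

The *subspace smoothing* of $\rho$ along $S$ is

$$
R_S(z)=-\log\int_{\mathbb R^q}\exp\Big(-\varphi(w)-\rho\Big(\frac{z+Sw}{\theta_1}\Big)\Big)\,dw .
$$

Thus $e^{-R_S}\gamma$ is proportional to the $z$-marginal of

$$
Q_S(dz,dw)\propto\exp\Big(-\varphi(w)-\rho\Big(\frac{z+Sw}{\theta_1}\Big)\Big)\,\gamma(dz)\,dw .
$$

**Lemma 2.** *After the $q$ queries that compute $AS$, the function $R_S$ is explicit. If $S$ is admissible, $R_S$ is $8q$-Lipschitz on $\mathbb R^d$.*

Integrating over only $q$ directions therefore lowers the Lipschitz bound in all $d$ directions, from $2\Lambda$ to $\widetilde O(\Lambda^{2/3})$. Let $\Sigma=\{w:1-1/q\le|w|\le1\}$.

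> **Algorithm 1: Subspace smoothing sampler**
>
> **Initialization:** Find $c$ by Lemma 1. Draw $x\sim\gamma$.
>
> **For** $L$ rounds:
>
> 1. Independently draw $w$ uniform on $\Sigma$, $z_0\sim\gamma$ and a Gaussian sketch $S_0$. Set
> $$x_0=\frac{z_0+S_0w}{\theta(w)},\qquad S=S_0+\frac{(x-x_0)\,w^\top}{q\,\theta(w)},$$
> and query $AS$.
> 2. Draw $z$ from the law proportional to $e^{-R_S}\gamma$. Query $Az$, and draw a new $w$ from $Q_S(\cdot\mid z)$.
> 3. Put $\tilde x=(z+Sw)/\theta_1$ and $x'=(z+Sw)/\theta(w)$. With probability $\mathbf 1_\Sigma(w)\,e^{\rho(\tilde x)-\rho(x')-1}$, set $x=x'$ and end the round. Otherwise return to step 2.
>
> **Output:** $c+x$.

The *ideal algorithm* is the one in which $z$ is drawn exactly in step 2.

### B. Absence of smoothing bias

Consider the joint law

$$
P(dz,dw,dS)\propto\exp\Big(-\rho\Big(\frac{z+Sw}{\theta(w)}\Big)\Big)\,\gamma(dz)\,\mathbf 1_\Sigma(w)\,dw\,P_0(dS), \tag{7}
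$$

where $P_0$ is the law of a Gaussian sketch. Without the exponential factor, $x=(z+Sw)/\theta(w)$ is standard Gaussian and independent of $w$. Under $P$, it therefore has law exactly $\pi$ and remains independent of $w$. Algorithm 1 is a Gibbs sampler for the pair $(x,S)$.

**Lemma 3.** *The acceptance probability in step 3 is at most one, and in the ideal algorithm the accepted pair $(z,w)$ has law $P(\cdot\mid S)$. If $S$ is admissible, each trial succeeds with probability $\Omega(1)$.*

**Lemma 4.** *With probability $1-O(Le^{-L})$, all matrices $S$ in the ideal algorithm are admissible.*

**Proposition 1.** *After $k$ rounds of the ideal algorithm, the law $\mu_k$ of $x$ satisfies $\mathrm{KL}(\mu_k\|\pi)\le q^{2-k}$.*

The analysis in [1] keeps the smoothed potential uniformly close to $s$, which limits the smoothing intensity. Here $R_S$ need not be close to $\rho$, because the integrated component $Sw$ is sampled and added back.

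## IV. Non-asymptotic convergence analysis

It remains to implement step 2. Let $R$ be explicit and $N$-Lipschitz, and let $\nu\propto e^{-R}\gamma$. Then $\nu$ is the $z$-marginal of

$$
\bar\nu\propto e^{-|z|^2/2-N\zeta}\quad\text{on the convex set}\quad\mathcal C=\{(z,\zeta):N\zeta\ge R(z)\}.
$$

A *run* with horizon $T\ge1$, started from $z$, proceeds as follows.

- Set $\zeta=(R(z)+E)/N$ with $E\sim\mathrm{Exp}(1)$, and draw a standard Gaussian velocity in $\mathbb R^{d+1}$.
- Inside $\mathcal C$, follow $\ddot z=-z$, $\ddot\zeta=-N$.
- At a collision with $\partial\mathcal C$, keep the tangential velocity. Replace the normal velocity by an inward one with a fresh Rayleigh speed, of density $re^{-r^2/2}$.
- Return $z$ at an independent random time with density $2(T-t)/T^2$ on $[0,T]$.

**Lemma 5.** *A run preserves $\nu$. Suppose its input law $\mu$ satisfies $1+\chi^2(\mu\|\nu)\le e^{N^2}$, and let $\mu'$ be its output law. Then*

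$$
W_2^2(\mu',\nu)\le2\big(\mathrm{KL}(\mu\|\nu)-\mathrm{KL}(\mu'\|\nu)\big)+\frac4{T^2}\mathrm{KL}(\mu\|\nu). \tag{8}
$$

*For $u\ge1$, the run uses $O(NT+u)$ queries with probability $1-O(e^{-u})$.*

A proximal sampling step converts the Wasserstein bound (8) into entropy decay. That step is a problem of the same kind with a smaller Lipschitz constant, so it can be solved recursively.

**Proposition 2.** *Let $R$ be explicit and $N$-Lipschitz for a known $N\ge1$, and let $\delta\in(0,1/2)$. One can sample from $\nu\propto e^{-R}\gamma$ within total variation $\delta$ using $O(N\log^5(N/\delta))$ queries.*

Using this sampler in Algorithm 1 gives the main result.

**Proposition 3 (main result).** *For every potential (1) satisfying (3) and every $\varepsilon\in(0,1/2)$, one can produce a sample within total variation $\varepsilon$ of $\pi\propto e^{-s}$ using at most*

$$
O\big(\Lambda^{2/3}\log^8(\Lambda/\varepsilon)\big)
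$$

*products with $A$ and $A^\top$. In particular, for (2) with $G\ge1$, the cost is $G^{2/3}\,\mathrm{polylog}(nG/\varepsilon)$.*

**Proposition 4.** *Let $G$ be large, and consider the potentials (2) with $\alpha=1$ and $n,d\le G$. A randomized algorithm that samples from all of them within total variation $1/10$ needs*

*1) $\Omega(G/\log G)$ queries in the black-box model;*

*2) $\Omega(\sqrt G)$ queries in the matrix–vector model.*

## V. Examples

### A. Gaussians restricted to polytopes

Let $K=\{x:\langle a_j,x\rangle\le b_j,\ j\le n\}$ with $|a_j|=1$ and $b_j\ge r>0$. Tilt $\gamma$ by the penalty $G\max_j(\langle a_j,x\rangle-b_j)_+$ with $G=2d/r$. Relaxing every constraint by $t$ gives a subset of $(1+t/r)K$, whose Gaussian measure is at most $e^{dt/r}\gamma(K)$. The normalizing constant is therefore at most

$$
\gamma(K)\int_0^\infty Ge^{-Gt+dt/r}\,dt=2\gamma(K).
$$

A tilted sample thus lies in $K$ with probability at least $1/2$. By rejection, $\gamma$ restricted to $K$ can be sampled with $\widetilde O(1+(d/r)^{2/3})$ products. For constant $r$, this is sublinear in the dimension.

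### B. Robust Bayesian logistic regression

Consider the worst-case posterior of [1] over $m$ perturbed data sets, here with a Gaussian prior:

$$
s(x)=\frac\alpha2|x|^2+\max_{i\le m}\sum_j\log\big(1+e^{\langle a_{ij},x\rangle}\big).
$$

By conjugacy, this has the form (1), where $\mathcal Y$ is the convex hull of $m$ unit cubes in disjoint blocks of coordinates. Put $B=\max_i\sum_j|a_{ij}|$. Each function $\sum_j|\langle a_{ij},\xi\rangle|$ is $B$-Lipschitz and has Gaussian mean at most $B$. Hence (3) holds with $\Lambda=1+2B(1+\sqrt{2\log m})/\sqrt\alpha$. So $\widetilde O(1+(B/\sqrt\alpha)^{2/3})$ products with the stacked data matrix suffice.

## VI. Conclusion

Max-structure lowers the query complexity of non-smooth sampling by a polynomial factor. For piecewise-affine potentials, the exponent falls from at least $1$ to at most $2/3$, and it cannot fall below $1/2$. The exact exponent remains open. So do a practical implementation, since evaluating $R_S$ requires a $q$-dimensional log-concave integral, and an extension to the general smooth terms and nonlinear maps allowed in [1].

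## Appendix

### A. Proof of lemmas

**Proof (Lemma 1).** We use a Frank–Wolfe iteration with sketched curvature, in the spirit of [22]. Draw a Gaussian sketch $S$, query $AS$, and assume (4). Put $a=C_1b$.

Let $y_*$ minimize $D(y)=g(y)+|A^\top y|^2/2$ over $\mathcal Y$. Start at any $y_0\in\mathcal Y$, and write $\Delta_k=D(y_k)-D(y_*)$. Optimality of $y_*$ gives $|A^\top(y_k-y_*)|^2\le2\Delta_k$.

At step $k$, compute $AA^\top y_k$ with two queries, and minimize

$$
\tau\big[g(y)-g(y_k)+\langle AA^\top y_k,y-y_k\rangle\big]+\frac{\tau^2}2\big(|(AS)^\top(y-y_k)|+a\big)^2
$$

over $(\tau,y)\in[0,1]\times\mathcal Y$. Set $y_{k+1}=y_k+\tau(y-y_k)$. By (4) and convexity of $g$, the minimum is an upper bound on $D(y_{k+1})-D(y_k)$.

At $y=y_*$, the square bracket is at most $-\Delta_k$. Comparing with $\tau=1$ gives $\Delta_1\le2(\Lambda+a)^2=O(b^3)$. Comparing with $\tau=\tau_0:=1/(4b)$ gives

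$$
\Delta_{k+1}\le(1-\tau_0)\Delta_k+\frac{\tau_0^2}2\big(\sqrt{2\Delta_k}+2a\big)^2\le(1-\tau_0/2)\Delta_k+4\tau_0^2a^2 .
$$

After $O(b\log 2b)=O(q)$ steps, $\Delta_k\le9\tau_0a^2$. Take $y_\circ=y_k$, and let $y$ attain the maximum defining $\rho(0)$. Then

$$
-\Delta_k\le D(y_\circ+\tau_0(y-y_\circ))-D(y_\circ)\le-\tau_0\rho(0)+2\tau_0^2\Lambda^2 .
$$

Hence $\rho(0)\le9a^2+2\tau_0\Lambda^2=O(b^2)$. ∎

**Proof (Lemma 2).** Write $\rho(x)=\psi(Ax)$ with $\psi$ known. Then $R_S(z)=F(Az)$, where

$$
F(u)=-\log\int e^{-\varphi(w)-\psi((u+ASw)/\theta_1)}\,dw .
$$

This function is finite because $\psi\ge0$, convex by Prékopa's theorem, and known once $AS$ is known.

Let $p$ be a subgradient of $R_S$ at $z$. By (6), $R_S(z+x')\le R_S(z)+\|x'\|$ for all $x'$, so $p\in\mathcal D$. Since $\varphi$ is $3q$-Lipschitz, translating $w$ shows that $R_S(z+Sv)\le R_S(z)+3q|v|$ for all $v\in\mathbb R^q$. Thus $|S^\top p|\le3q$. By (5), $|p|\le6q+4C_1b\le8q$. ∎

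**Proof (Lemma 3).** For $w\in\Sigma$, we have $x'=(1+\delta)\tilde x$ with $\delta=\theta_1/\theta(w)-1\in[0,q^{-2}]$. Convexity, $\rho\ge0$ and Lemma 1 give

$$
\rho(\tilde x)\le\rho(x')+\delta\rho(0)\le\rho(x')+1 .
$$

So the acceptance probability is at most one. Since $\varphi=0$ on $\Sigma$, the accepted law is $P(\cdot\mid S)$. Now let $S$ be admissible.

*Conditional means.* Let $\nu_w=Q_S(\cdot\mid w)$, with mean $m_w$, and put

$$
\Psi(w)=-\log\mathbb E_{z\sim\gamma}\,e^{-\rho((z+Sw)/\theta_1)} .
$$

The function $\Psi$ is smooth and convex. Translating $z$ gives $\nabla\Psi(w)=-S^\top m_w$. Gaussian integration by parts gives $m_w=-\theta_1^{-1}\mathbb E_{\nu_w}\nabla\rho(\tilde x)\in\mathcal D$.

For $|w|\le1$, condition (5) gives $\|Sw\|\le3\Lambda+2C_1b$. Using (F1), (6) and Jensen's inequality,

$$
\tfrac12|m_w|^2\le\mathrm{KL}(\nu_w\|\gamma)\le\Psi(w)\le\rho(0)+\Lambda+\|Sw\|=O(b^2). \tag{9}
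$$

By (5) again, $|\nabla\Psi|=O(b)\le q/2$ on the unit ball.

*Probability of the shell.* Given the direction $e$ of $w$, its radius has density proportional to $f(r)=r^{q-1}e^{-\varphi(re)-\Psi(re)}$. The gradient bound, together with convexity of $\Psi$ when $r\ge1$, yields

$$
\frac{f(r)}{f(1)}\le e^{-q(1-r)/4}\quad(r\le1),\qquad\frac{f(r)}{f(1)}\le e^{-q(r-1)}\quad(r\ge1).
$$

On $[1-1/q,1]$, it yields $f(r)/f(1)\ge e^{-3/2}$. Therefore $Q_S(w\in\Sigma)\ge e^{-3/2}/5$.

*Acceptance on the shell.* Fix $w\in\Sigma$ and write $m=m_w$. With $z'=z+\delta m$, inequality (6) gives

$$
\rho(x')\le\rho\big((z'+Sw)/\theta_1\big)+\delta\|z-m+Sw\| .
$$

Change variables from $z$ to $z'$ and apply Jensen's inequality:

$$
\begin{aligned}
\mathbb E_{\nu_w}e^{\rho(\tilde x)-\rho(x')}
&\ge\mathbb E_{z'\sim\nu_w}\exp\Big(\delta\langle m,z'\rangle-\tfrac12\delta^2|m|^2-\delta\|z'-(1+\delta)m+Sw\|\Big)\\
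&\ge\exp\Big(-\delta\big(\mathbb E_{\nu_w}\|z'-m\|+\delta\|m\|+\|Sw\|\big)\Big).
\end{aligned}
$$

By (F2), $\mathbb E_{\nu_w}\|z'-m\|\le\Lambda$. By (9), $\delta\|m\|\le2\Lambda|m|/q^2\le\Lambda$. The last expression is thus at least $\exp(-O(b^2)/q^2)\ge1/2$. Combined with the probability of the shell, this proves the claim. ∎

**Proof (Lemma 4).** Call $x$ *tame* if

$$
|\langle p,x\rangle|\le C_2\,b\,(|p|+\sqrt q)\qquad\text{for all }p\in\mathcal D,
$$

where $C_2$ is a large constant. The seminorm $\|\cdot\|$ is $2\Lambda$-Lipschitz, and $\Lambda\sqrt L\le b\sqrt q$. By (F1), a standard Gaussian vector is therefore tame with probability at least $1-e^{-L}$. This covers the initial $x$ and every $x_0$.

Suppose $x$ and $x_0$ are tame and $S_0$ satisfies (4). For $p\in\mathcal D$,

$$
|S^\top p-S_0^\top p|\le\frac{|\langle p,x-x_0\rangle|}q\le\frac{2C_2}L|p|+\frac{2C_2b}{\sqrt q}.
$$

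Since $q\ge L$ and $L$ is large, $S$ is admissible.

Next, suppose $S$ is admissible and $w\in\Sigma$. By (F1) and (F2), $\|z-m_w\|=O(b\sqrt q)$ with $\nu_w$-probability at least $1-e^{-L}$. On this event, (5) and (9) give

$$
|\langle p,x'\rangle|\le|p||m_w|+\|z-m_w\|+|S^\top p|=O\big(b(|p|+\sqrt q)\big).
$$

The implied constant does not depend on $C_2$, so $x'$ is tame. By Lemma 3, conditioning on acceptance increases the failure probability by at most a constant factor. Induction over the $L$ rounds finishes the proof. ∎

**Proof (Lemma 5).** Write $X=(z,\zeta)$ for the position and $V$ for the velocity. The inward unit normal $\mathbf n$, proportional to $(-\nabla R/N,1)$, exists almost everywhere on $\partial\mathcal C$.

*Invariance.* The free flow preserves volume and energy. It reaches $\partial\mathcal C$ in both time directions, because $z$ stays bounded while $\zeta\to-\infty$. On incoming and outgoing boundary states, consider the finite flux measure

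$$
|\langle V,\mathbf n\rangle|\,e^{-|z|^2/2-N\zeta-|V|^2/2}\,d\sigma(X)\,dV,
$$

where $\sigma$ is surface measure. The usual change of variables for billiards applies to the Lipschitz boundary $\partial\mathcal C$ by the area formula. It shows that a free flight carries outgoing flux to incoming flux. It also shows that, in the coordinates (last outgoing state, elapsed time), $\bar\nu\otimes\gamma$ is proportional to flux times Lebesgue measure. Tangential hits and hits at non-differentiable points form a null set.

Under the flux measure, the normal speed is Rayleigh and independent of the position and tangential velocity. The collision rule therefore carries incoming flux to outgoing flux. So the process is a suspension flow over a stationary Markov chain with positive flight times. By recurrence, collisions do not accumulate. The law $\bar\nu\otimes\gamma$ is invariant, and a stationary version exists for all real times. In particular, a run preserves $\nu$.

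*Proof of (8).* Let $H=\mathrm{KL}(\mu\|\nu)$, and let $\bar\mu_t$ and $\mu_t$ be the laws of $X_t$ and $z_t$. By data processing, relative to $\bar\nu\otimes\gamma$ the law of $(X_t,V_t)$ has KL divergence at most $H$ and $1+\chi^2\le e^{N^2}$. Its fourth moments are thus bounded uniformly in $t$. Define

$$
U(t)=\tfrac12W_2^2(\bar\mu_t,\bar\nu),\qquad h(t)=2\big(H-\mathrm{KL}(\bar\mu_t\|\bar\nu)\big)-W_2^2(\mu_t,\nu).
$$

The function $U$ is continuous, and $h$ is bounded and upper semicontinuous.

Fix $t>0$. Couple $X_t$ optimally with $\bar X_t\sim\bar\nu$. Given $X_t$, and conditionally independently of $\bar X_t$, couple $V_t$ optimally with $\bar V_t\sim\gamma$. Then $(\bar X_t,\bar V_t)\sim\bar\nu\otimes\gamma$. By (F1) and the chain rule for KL,

$$
\mathbb E|V_t-\bar V_t|^2\le2\big(H-\mathrm{KL}(\bar\mu_t\|\bar\nu)\big).
$$

Extend this to a coupling of the whole process with a stationary one, and let $e(r)=|X_r-\bar X_r|^2/2$. Between collisions,

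$$
e''=|V-\bar V|^2-|z-\bar z|^2 .
$$

When $X$ collides, $e'$ jumps by a positive multiple of $\langle X-\bar X,\mathbf n(X)\rangle$. This is nonpositive because $\mathcal C$ is convex. The symmetric statement holds when $\bar X$ collides. Since $U\le\mathbb Ee$ with equality at $t$,

$$
U(t+\tau)+U(t-\tau)-2U(t)\le\int_{-\tau}^{\tau}(\tau-|r|)\,\mathbb E\big[|V-\bar V|^2-|z-\bar z|^2\big]_{t+r}\,dr .
$$

Almost surely, neither process collides at time $t$. With the moment bound, this makes the expectation continuous at $r=0$. Hence the upper symmetric second derivative of $U$ at $t$ is at most $h(t)$.

At $t=0$, the velocity is independent of the position, so we may take $\bar V_0=V_0$. The same computation then gives $U(\tau)\le U(0)+O(\tau^2)$.

For any continuous $\tilde h\ge h$, Schwarz's criterion shows that $U(t)-\int_0^t(t-r)\tilde h(r)\,dr$ is concave. Its right derivative at $0$ is nonpositive. Letting $\tilde h$ decrease to $h$, we obtain

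$$
0\le U(T)\le U(0)+\int_0^T(T-t)\,h(t)\,dt. \tag{10}
$$

To bound $U(0)$, couple the $z$-coordinates optimally and use the same exponential variable. Since $R/N$ is $1$-Lipschitz, $U(0)\le W_2^2(\mu,\nu)\le2H$. Multiply (10) by $2/T^2$. Convexity of $W_2^2$ and KL under mixtures, together with $\mathrm{KL}(\mu_t\|\nu)\le\mathrm{KL}(\bar\mu_t\|\bar\nu)$, gives (8).

*Queries.* During a flight, $Az_t=\cos t\,Az_0+\sin t\,A\dot z_0$. The next collision can therefore be located without queries. At the collision, one query $A^\top y$ with $y\in\partial F(Az)$ gives the normal, and one more gives the new $A\dot z$.

The last coordinate of $\mathbf n$ is at least $1/\sqrt2$. If the run has $K$ collisions with Rayleigh speeds $r_1,\dots,r_K$, the balance of vertical momentum gives

$$
\frac1{\sqrt2}\sum_{i\le K}r_i\le NT+|\dot\zeta_{\rm start}|+|\dot\zeta_{\rm end}| .
$$

By the $\chi^2$ bound and Cauchy–Schwarz, both velocities are $O(N+\sqrt u)$ with probability $1-O(e^{-u})$. A sum of $k$ independent Rayleigh variables is below $k/2$ with probability $e^{-\Omega(k)}$. Thus $K=O(NT+u)$ with probability $1-O(e^{-u})$. ∎

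### B. Proof of propositions

**Proof (Proposition 1).** The exponential factor in (7) depends only on $x$. So the law of $S$ given $(x,w)$ is obtained by Gaussian conditioning on $z+Sw=\theta(w)x$, and step 1 is the usual formula for sampling from it. By Lemma 3, steps 2 and 3 draw $x$ from its conditional law given $S$. A round therefore preserves $\pi$.

Given $w$, the restriction of $S$ to $w^\perp$ is independent of $x$ and $Sw$. Also,

$$
\frac{q\,\theta(w)}{|w|^2}\,Sw=x+\frac{\sqrt q}{|w|}\,\xi,\qquad\xi\sim\gamma\text{ independent of }x .
$$

Thus $S$ sees $x$ only through Gaussian noise of variance at least $q$. Data processing, (F3) and (F1) give

$$
\mathrm{KL}(\mu_{k+1}\|\pi)\le\frac{W_2^2(\mu_k,\pi)}{2q}\le\frac{\mathrm{KL}(\mu_k\|\pi)}q .
$$

Finally, $\rho\ge0$ implies $\mathrm{KL}(\gamma\|\pi)\le\mathbb E_\gamma\rho\le\rho(0)+\Lambda\le q^2$. ∎

**Proof (Proposition 2).** Fix $J=\lceil C\log(N/\delta)\rceil$ with $C$ large. We define a recursive procedure for instances with Lipschitz bound $N'\le N$. We use the Gaussian estimate $\mathbb E_\gamma e^{\lambda(R-\mathbb E_\gamma R)}\le e^{\lambda^2N'^2/2}$. It shows that $1+\chi^2(\gamma\|\nu)\le e^{N'^2}$ and $1+\chi^2(\nu\|\gamma)\le e^{2N'^2}$.

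*Base case: $N'\le1/J$.* Draw $z_0\sim\gamma$. Then repeatedly propose $z\sim\gamma$ and accept with probability $\min\{1,e^{R(z_0)-R(z)-1}\}$.

Except with probability $e^{-\Omega(J^2)}$, we have $|R(z_0)-\mathbb E_\gamma R|\le1/2$. In that case each trial succeeds with constant probability. The truncation at $1$ matters only on $\{R<\mathbb E_\gamma R-1/2\}$, whose $\nu$-measure is $e^{-\Omega(J^2)}$ by Cauchy–Schwarz. So $O(J)$ trials give error $O(e^{-J})$.

*Recursive case: $N'>1/J$.* Put $\eta=(2J)^{-2}$, $M=16J^2$ and $T=6J$. Start from $\gamma$ and perform $J$ epochs. An epoch consists of a uniformly random number of runs in $\{1,\dots,M\}$, followed by one proximal step. This step draws $v=z+\sqrt\eta\,\xi$ with $\xi\sim\gamma$, and then resamples $z$ from the law proportional to $e^{-|z-v|^2/(2\eta)}\nu(dz)$.

After translation, rescaling and one query, the resampling problem is explicit with Lipschitz bound $N'/(2J)$. We solve it recursively.

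Suppose first that the recursive calls are exact. All steps preserve $\nu$, so the $\chi^2$ hypothesis of Lemma 5 holds throughout and KL never increases. Let $H$ be the KL divergence at the start of an epoch. Summing (8) over $M$ runs shows that the law before the proximal step has squared Wasserstein distance at most $(2/M+4/T^2)H$ from $\nu$. By (F3) and data processing, the divergence after the epoch is at most

$$
\frac1{2\eta}\Big(\frac2M+\frac4{T^2}\Big)H\le\frac H2 .
$$

The final divergence is therefore at most $2^{-J}N'^2$. Stop any run that exceeds the budget of Lemma 5 with $u=J$. By Pinsker's inequality, the call has total variation error $O(N2^{-J/2}+J^3e^{-J})$. Its own cost is $JM\cdot O(N'T+J)=O(N'J^5)$.

At depth $j$ there are $J^j$ calls, each with $N'=N(2J)^{-j}$. The recursion tree has $O(NJ^2)$ calls in all, and the total cost is $O(NJ^5)$. By coupling, the errors of the calls add. Their sum is at most $\delta$ when $C$ is large. ∎

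**Proof (Proposition 3).** Run Algorithm 1, drawing $z$ in step 2 by Proposition 2 with $N=8q$ and $\delta=e^{-L}$. Allow $O(L)$ trials per round, and return an arbitrary point if any budget is exceeded.

Assume Lemma 1 succeeds, and couple the algorithm with the ideal one. Whenever $S$ is admissible, Lemmas 2 and 3 show that the two rounds agree except with probability $O(Le^{-L})$. By Lemma 4, Proposition 1 and Pinsker's inequality, the total error is at most

$$
O(L^2e^{-L})+q^{1-L/2}\le\varepsilon .
$$

Since $\log q=O(L)$, each trial costs $O(qL^5)$ queries. There are $O(L^2)$ trials, and the sketches and centering cost $O(qL)$. The total is $O(qL^7)=O(\Lambda^{2/3}L^8)$. ∎

**Proof (Proposition 4).**

1) Let $d=\lfloor G/10\rfloor$, draw $\sigma$ uniformly from $\{\pm1\}^d$, and set

$$
s(x)=|x|^2/2+G\max\{0,-\sigma_1x_1,\dots,-\sigma_dx_d\}.
$$

The normal distribution function satisfies $\Phi(t)\le e^t/2$ for $t\ge0$. The normalizing constant relative to $\gamma$ is therefore

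$$
\int_0^\infty Ge^{-Gt}\Phi(t)^d\,dt\le2^{-d}\frac G{G-d}.
$$

So the open orthant with sign pattern $\sigma$ has $\pi$-measure at least $0.9$, and a sampler recovers $\sigma$ with probability at least $0.8$.

Let the oracle use the first maximizing piece. At a given point, its answer is determined by the slope of that piece, which has $2d+1$ possible values. Once the random seed is fixed, an algorithm with $K$ queries has at most $(2d+1)^K$ outputs. Hence $(2d+1)^K\ge0.8\cdot2^d$, which gives $K=\Omega(G/\log G)$.

2) Let $Y$ be a $k\times k$ matrix with independent standard Gaussian entries, and let $v$ be an independent uniform unit vector. Denote by $\mathcal P_{k,0}$ the law of $Y$, and by $\mathcal P_{k,1}$ the law of $(I-vv^\top)Y$. Both are invariant under left and right orthogonal transformations, and hence under transposition.

*The two laws are hard to distinguish.* Let $X\sim\mathcal P_{k,j}$. By symmetry, we may take the first query to be $Xe_1=\chi e$, where $|e|=1$. Reveal $X^\top e$ as well. In an orthonormal basis of the output space that starts with $e$,

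$$
X=\begin{pmatrix}\chi&r^\top\\0&X'\end{pmatrix}.
$$

Here $e$ is uniform, $\chi\sim\chi_{k-j}$, $r\sim\mathcal N(0,I_{k-1})$ and $X'\sim\mathcal P_{k-1,j}$, all independently. For $j=1$, this holds because $v$ is uniform on the unit sphere of $e^\perp$ given $e$.

Each later query to $X$ can be answered with one query to $X'$. By induction, a transcript of $K\le k/2$ queries can be generated from independent variables $\chi_{k-j},\dots,\chi_{k-j-K+1}$ and randomness that does not depend on $j$. Since $(\log\Gamma)''(t)=O(1/t)$ for $t\ge1$, we have $\mathrm{KL}(\chi_m\|\chi_{m-1})=O(1/m)$. The two transcripts are therefore within total variation $O(\sqrt{K/k})$.

*One sample distinguishes them.* Take $k=\lfloor c_0\sqrt G\rfloor$ for a small constant $c_0$, and set

$$
A=\frac G{2\sqrt k}X,\qquad s(x)=|x|^2/2+\|Ax\|_\infty .
$$

This has the form (2) with $2k$ pieces. With probability $1-o(1)$, all rows of $A$ have norm at most $G$.

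If $j=1$, the component of $x\sim\pi$ along $\ker A$ is standard normal. Thus $\pi(|x|\ge0.1)\ge0.9$.

If $j=0$, then $\|X^{-1}\|_F^2=O(k)$ with probability at least $0.99$. Indeed, for an independent $\xi\sim\gamma$, the variable $|X^{-1}\xi|^2$ is a ratio of independent $\chi_k^2$ and $\chi_1^2$ variables. Given $X$, it exceeds $\|X^{-1}\|_F^2/2$ with probability at least $1/12$, by the Paley–Zygmund inequality.

The law proportional to $e^{-\|u\|_\infty}$ on $\mathbb R^k$ has covariance at most $2k^2I$. The target $\pi$ is the law of $A^{-1}u$, reweighted by a decreasing function of $|x|$. On the event above,

$$
\mathbb E_\pi|x|^2\le2k^2\|A^{-1}\|_F^2=O(k^4/G^2)\le10^{-4},
$$

and so $\pi(|x|\ge0.1)\le0.01$.

A sampler with error $1/10$ therefore distinguishes the two laws with advantage at least $1/2$. This forces $K=\Omega(k)=\Omega(\sqrt G)$. ∎
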